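# Tight Bounds for Learning Feature-based Heuristics for A* Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A* is a classical path-finding algorithm guided by a heuristic function. The heuristic is often learned from sample instances as a function of features of the vertices. A basic question, left open by Sakaue and Oki, is how many instances this takes. We answer it for graphs with at most $n$ vertices and arbitrary non-negative edge weights. For heuristics that are affine in $d$ parameters, the pseudo-dimension of A* is $\Theta(d\log^2 n)$. If A* is forbidden to reopen closed vertices, the pseudo-dimension is $\Theta(dn)$. Both results come with matching bounds on sample complexity, and the upper bounds extend to arbitrary classes of heuristics, including neural networks. The two variants are separated even when the only parameter is the weight of weighted A*. Our lower bounds encode a number in a path total, as does the $k$-ary counter that Ashutosh et al. devised for policy iteration.

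## I. Introduction

A* search [1] is a standard method for finding short paths in large graphs. An *instance* is a tuple $\langle V,E,w,s,t,\phi\rangle$. Here $(V,E)$ is a simple directed graph with at most $n$ vertices, $w:E\to[0,\infty)$ gives the edge weights, and the goal $t\ne s$ is reachable from the start $s$. The map $\phi:V\to Z$ describes each vertex by its features. A *heuristic* is a function $h:Z\to\mathbb R$, and A* uses $h(\phi(v))$ as an estimate of the distance from $v$ to $t$.

In data-driven algorithm design [2], the heuristic is picked from a class $\mathcal H$ according to its performance on instances drawn from an unknown distribution. The number of instances required is controlled by the pseudo-dimension of the resulting class of losses. Sakaue and Oki [3] bounded this quantity when the heuristic is a table with one entry for each vertex of a fixed vertex set. They left heuristics with instance-dependent features for future work. That case matters because search graphs are usually far too large to tabulate: if states are $b$-bit strings, then $n$ may be $2^b$. A useful guarantee must therefore depend on $n$ only through $\log n$.

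We show that the existence of such a guarantee turns on one detail of the algorithm. When A* finds a shorter path to a vertex it has already expanded, the standard version *reopens* the vertex. A popular variant ignores the discovery. For affine heuristics with $d$ parameters, we prove that the pseudo-dimension is

$$\Theta(d\log^2 n)\ \text{ with reopening},\qquad \Theta(dn)\ \text{ without reopening}.$$

Reopening can make a run exponentially long [4], while a run without it has at most $n$ steps. Thus the variant with the longer runs is by far the easier one to learn for.

Our lower bounds share a positional encoding with the construction of Ashutosh et al. [5]. They force policy iteration through all $k^m$ settings of a $k$-ary counter. The total reward along a path spells the counter's value, and duplicate "partner" states enable moves that the algorithm would otherwise not make. Our counters also spell their value in a path total, but advance with the *parameter of the heuristic* rather than with time. A counter with $k^m$ settings then yields $m\log k$ shattered instances.

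Section II sets up the problem and Section III reviews earlier work. Section IV constructs the counter for A* with reopening, Section V proves the upper bounds, and Section VI constructs a much longer counter for A* without reopening. Section VII concludes.

## II. A* Search

We follow the formulation of Sakaue and Oki [3], adding features. Write $\rho_v=h(\phi(v))$. Logarithms are to base 2 unless indicated.

**Search.** A* maintains a cost $g(v)$ for each vertex. Initially $g(s)=0$, all other costs are $\infty$, and only $s$ is *open*. Each step selects the open vertex $v$ of least *score* $g(v)+\rho_v$, with ties broken by a fixed order on $V$. If $v=t$, the search returns the path given by the parent pointers. Otherwise $v$ is *expanded*: it becomes *closed* and offers $g(v)+w(v,u)$ to each out-neighbour $u$.

- With reopening, $u$ accepts if the offer is strictly less than $g(u)$.
- Without reopening, $u$ accepts if the offer is strictly less than $g(u)$ and $u$ is not closed.

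On accepting, $u$ takes the offer as its cost, takes $v$ as its parent, and becomes open. The *run* is the sequence of selected vertices. It determines all costs, pointers, and open and closed sets.

**Labels.** The *label* of $s$ is the path with no edges. When $u$ accepts an offer from $v$, its label becomes the current label of $v$ followed by the edge $(v,u)$. Hence $g(u)$ is the length of the label of $u$. Since weights are non-negative and accepted offers are strict improvements, labels are simple paths. Each is created at most once and expanded at most once, so every run is finite.

**Peaks.** For a walk $P=(v_0,\dots,v_j)$, let $\ell(P)$ be its length and $P_i$ its prefix with $i$ edges. Its *peak* is

$$\beta(P)=\max_{1\le i\le j}\big(\ell(P_i)+\rho_{v_i}\big),$$

with $\beta(P)=-\infty$ if $j=0$. Such path maxima are a classical tool for analysing best-first search [6]. Concatenation satisfies

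$$\ell(PQ)=\ell(P)+\ell(Q),\qquad \beta(PQ)=\max\{\beta(P),\ \ell(P)+\beta(Q)\}.\tag{1}$$

**Proposition 1 (Closure).** *Consider a step of A\* with reopening at which the least open score is $F$. Let $X$ be a label expanded earlier, ending at $x$. Let $Q$ be a walk from $x$ to $y$ with $\ell(X)+\beta(Q)<F$. Then every vertex of $Q$ after the first is closed, and $g(u)\le\ell(X)+\ell(Q)+w(y,u)$ for every edge $(y,u)$.*

*Proof.* We use induction on the number of edges of $Q$. If there are none, the claim follows from the offers made when $X$ was expanded. Otherwise, the claim for $Q$ without its last edge gives $g(y)\le \ell(X)+\ell(Q)$. So $y$ has been reached and has score below $F$, which means that it is closed. It was last expanded with its current cost, since any later decrease would have reopened it. The offers from that expansion give the inequality. ∎

**Learning.** A *loss* is any function of the instance and the run with values in $[0,1]$. One example is the capped and normalised number of expansions. Our lower bounds use the *path loss*: the length of the returned path, capped at 1.

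The pseudo-dimension of a class of real functions is the largest $N$ for which there are points $p_1,\dots,p_N$ and thresholds $\gamma_1,\dots,\gamma_N$ such that the tests $f(p_i)\ge\gamma_i$ take all $2^N$ patterns as $f$ ranges over the class. Each $h\in\mathcal H$ gives a function from instances to losses. We write $\mathrm{Pdim}$ for the pseudo-dimension of this class of functions.

The *sample complexity* is the number of i.i.d. instances needed to find, with probability $1-\delta$, an $h\in\mathcal H$ whose expected loss is within $\varepsilon$ of the infimum. We use three standard facts, under the usual measurability conventions.

- **(F1)** The sample complexity is $O((\mathrm{Pdim}+\log(1/\delta))/\varepsilon^2)$ [7].
- **(F2)** Agnostic learning of a binary class of VC-dimension $\nu\ge1$ needs $\Omega((\nu+\log(1/\delta))/\varepsilon^2)$ examples, for $\varepsilon,\delta$ below an absolute constant [8, Ch. 5].
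- **(F3)** A binary class of VC-dimension at most $\nu$ has at most $(eN/\nu)^\nu$ patterns on $N\ge\nu\ge1$ points [8, Ch. 3].

**Classes of heuristics.** Let $D\ge1$ be an integer bounding the pseudo-dimension of the class of differences $\{(z,z')\mapsto h(z)-h(z'):h\in\mathcal H\}$.

- The *affine class* has $Z=\mathbb R^{d+1}$ and $h_\theta(z)=z_0+\sum_{i=1}^d\theta_iz_i$ for $\theta\in\mathbb R^d$. Its differences form a translate of a $d$-dimensional vector space, so we may take $D=d$.
- *Weighted A\** [9] multiplies a given base heuristic by a weight $\theta\ge1$, so $D=1$.
- For *ReLU networks* with $p$ parameters and $L$ layers, a difference is computed by a network with $O(p)$ parameters and $O(L)$ layers. Hence $D=O(pL\log p)$ [10].

## III. Existing Bounds

For tables, Sakaue and Oki [3] prove bounds of $O(n^2\log n)$ and $\Omega(n)$ on the pseudo-dimension. Their upper bound compares the scores of all pairs of simple paths. Applied to a general class, the same argument gives $O(Dn\log n)$. It does not distinguish between the two variants of A*.

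When weights are small integers, there are few path lengths. For integer weights of at most $B$ bits, their argument gives $O(D(B+\log n))$. Futuhi and Sturtevant [11] give guarantees for ReLU heuristics, with unit-cost puzzles such as the Rubik's Cube as their application. Our subject is unrestricted weights, for which path lengths are too numerous to count in this way. Our lower bounds necessarily use weights with more than $O(\log n)$ bits.

There are also general bounds for tree search with parameterised scoring rules [12]. These grow polynomially with the depth of the search, which here can be of order $n$. We know of no earlier bound for real weights that is sublinear in $n$, and of no earlier separation between the two variants in sample complexity.

Besides the positional encoding used by Ashutosh et al. [5], we draw on the theory of parametric shortest paths. There, Gusfield [13] bounds the number of breakpoints by $n^{O(\log n)}$ through repeated doubling of the number of edges. Carstensen [14] and Mulmuley and Shah [15] give matching recursive constructions. Those results concern optimal paths under varying edge weights. In our problem the weights and the optimal paths are fixed, and only the order of exploration varies. Cancelling an intermediate result by a second computation goes back to Bennett [16]. Counting sign patterns one round at a time is familiar from neural networks [17].

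## IV. A Counter with $n^{\Omega(\log n)}$ Settings

In this section we prove the lower bound for A* with reopening. We begin with a reduction that serves both variants.

### A. Readers

A *reader* is an acyclic instance without a goal, in which each $\rho_v$ is an affine function of one parameter $\theta\in\mathbb R$. It has two distinguished sinks $e_0$ and $e_1$. Both are reachable from $s$, and their heuristic values do not depend on $\theta$. The reader's *answer* at $\theta$ is the index of the sink that A* selects first. We call $B$ readers *independent* if every string in $\{0,1\}^B$ is their list of answers at some $\theta$.

**Lemma 2 (From readers to lower bounds).** *Suppose that a variant of A\* has $B\ge1$ independent readers, each with at most $n-1$ vertices. Then, for the affine class and the path loss, $\mathrm{Pdim}\ge dB$. For $\varepsilon,\delta$ below an absolute constant, the sample complexity is $\Omega((dB+\log(1/\delta))/\varepsilon^2)$.*

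The proof joins the sinks to a goal by one cheap and one expensive edge. It is given in Appendix B.

### B. Construction

Let $k=2^m$ with $m\ge1$, let $K=k^m$, and let $\Theta_K=\{\frac12,\frac32,\dots,K-\frac12\}$. For a power of two $q\ge1$, write $[\theta]_q=q\lfloor\theta/q\rfloor$. We want the cost of reaching a certain vertex to equal $[\theta]_q$ plus a constant.

A *module* is an acyclic graph with an entry, an exit and non-negative weights. Each vertex other than the entry has a heuristic value affine in $\theta$. Given an input $\alpha\ge0$, a path $P$ from the entry is *live* if $\alpha+\beta(P)<0$. The module's *output* is $\alpha$ plus the least length of a live path from entry to exit.

A path that is live for one input is live for every smaller input. By (1), if the exit of one module is identified with the entry of another, the output of the whole is therefore the composition of the two outputs.

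To read a digit of $\theta$, we must first place the preceding digits in the path cost. They must be on a scale large enough to swamp the input, and their sign must be opposite to that with which the new digit will be added. A partner copy of the counter then corrects both scale and sign.

**Lemma 3 (Counter with a partner).** *Let $j\ge0$, let $q\ge1$ be a power of two with $qk^j\ge K$, and let $\lambda\in\mathbb R$ and $J\ge0$. There are a constant $C$ and a module, with at most $(2^j-1)(k+1)$ vertices besides its entry, whose output is*

$$\alpha+C+\lambda[\theta]_q\qquad\text{for all }\alpha\in[0,J],\ \theta\in\Theta_K.$$

*Proof.* If $j=0$, then $[\theta]_q=0$ and a single vertex suffices. Let $j\ge1$. Define the digit $\kappa\in\{0,\dots,k-1\}$ by

$$[\theta]_q=[\theta]_{kq}+\kappa q.$$

Put $\Lambda=2J+1$ if $\lambda<0$, and $\Lambda=-(2J+1)$ if $\lambda\ge0$. We connect three modules in series.

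*The counter.* The first module comes from the induction hypothesis with parameters $(j-1,kq,\Lambda,J)$. Its output is $\alpha_1=\alpha+C_1+\Lambda[\theta]_{kq}$.

*The digit.* The second module has middle vertices $c_0,\dots,c_{k-1}$. The edge from the entry to $c_i$ has weight 0. The edge from $c_i$ to the exit has weight $|\lambda|kq+\lambda iq\ge0$. Set

$$\rho_{c_i}=-C_1-\Lambda(\theta-\tau_i),\qquad \tau_i=\begin{cases}iq&\text{if }\lambda<0,\\(i+1)q&\text{if }\lambda\ge0.\end{cases}$$

Then

$$\alpha_1+\rho_{c_i}=\alpha-\Lambda\big(\theta-[\theta]_{kq}-\tau_i\big).$$

The term in parentheses has absolute value at least $\frac12$, and $0\le\alpha<|\Lambda|/2$. So the edge into $c_i$ is live exactly when that term has the sign of $\Lambda$.

If $\lambda<0$, this condition says $i\le\kappa$, and the outgoing weights decrease with $i$. If $\lambda\ge0$, it says $i\ge\kappa$, and the outgoing weights do not decrease with $i$. In both cases a cheapest available route goes through $c_\kappa$. It reaches the exit at cost

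$$\alpha_2=\alpha+C_1+|\lambda|kq+\Lambda[\theta]_{kq}+\lambda\kappa q.$$

This is non-negative, being $\alpha$ plus a path length. Let $J'$ be its maximum over $\alpha\in[0,J]$ and $\theta\in\Theta_K$, and give the exit the heuristic value $-J'-1$. The route through $c_\kappa$ is then live, so the output is $\alpha_2$.

*The partner.* The third module comes from the induction hypothesis with parameters $(j-1,kq,\lambda-\Lambda,J')$. It adds a constant and $(\lambda-\Lambda)[\theta]_{kq}$. For some constant $C$, the final output is

$$\alpha+C+\lambda[\theta]_{kq}+\lambda\kappa q=\alpha+C+\lambda[\theta]_q.$$

The number of vertices besides the entry is at most $2(2^{j-1}-1)(k+1)+(k+1)=(2^j-1)(k+1)$. ∎

Each extra digit doubles the size of the module, whereas the size is only linear in $k$. This is why a large base is needed: a binary counter would hold only $O(\log n)$ bits.

### C. Lower Bound

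The integer $\lfloor\theta\rfloor$ has $\log K=m^2$ bits. For $i\in\{0,\dots,m^2-1\}$ we build a reader for the bit of value $2^i$.

Take the module of Lemma 3 with $j=m$, $q=2^{i+1}$, $\lambda=1$ and $J=0$. Let $s$ be its entry, with $\rho_s=0$. Add vertices $z,e_0,e_1$ and edges of weight 0 from the exit to $z$, from $z$ to $e_1$, and from $s$ to $e_0$. Set

$$\rho_z=-C+2^i-\theta,\qquad\rho_{e_1}=-C-K,\qquad\rho_{e_0}=0,$$

and let $e_0$ come first in the tie-breaking order.

For $\theta\in\Theta_K$ and input 0, there is a live path from $s$ to $e_1$ exactly when $[\theta]_q+2^i-\theta<0$. This says that the bit is 1. We check that A* gives the same answer.

After the first step, $e_0$ is open with score 0. Until it is selected, every selected vertex has negative score. So if $e_1$ is selected first, its label is a live path. Conversely, suppose that $e_0$ is selected first. Apply Proposition 1 at that step, with $F=0$ and $X$ the label of $s$. A live path to $e_1$ would imply that $e_1$ is already closed, so there is none.

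Hence these $m^2$ readers are independent. Each has at most $1+(k-1)(k+1)+3=4^m+3$ vertices, and Lemma 2 applies.

**Theorem 4 (Lower bound with reopening).** *For $n\ge8$, A\* with reopening has $\mathrm{Pdim}\ge d\lfloor\log_4(n-4)\rfloor^2$ for the affine class and the path loss.*

## V. Generic Upper Bounds

The bounds in this section hold for every class of heuristics and every loss.

### A. Rounds of Comparisons

Fix an instance. A *term* is an expression $\gamma+\rho_v$, where $\gamma$ is a known constant. A *query* asks whether $\rho_u-\rho_v\le\gamma$, where $u$ precedes $v$ in the tie-breaking order. One query compares two terms at different vertices and resolves equality as A* does. Terms at the same vertex can be compared without a query.

An *$(r,M)$-procedure* for the instance is a deterministic procedure that knows everything except $\rho$. It asks $r$ rounds of at most $M$ queries each, and the queries may depend on the answers from earlier rounds. We require the answers to determine the run of A*.

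**Lemma 5 (Counting by rounds).** *If every instance has an $(r,M)$-procedure, with $r,M\ge1$, then $\mathrm{Pdim}\le2Dr\log(2eMr)$.*

*Proof.* Suppose that $N\ge D$ instances are shattered, and execute their procedures side by side. Once the earlier answers are fixed, a round consists of at most $NM$ fixed threshold tests on differences $h(z)-h(z')$. By (F3), it has at most $(eNM/D)^D$ outcomes as $h$ varies. The answers determine the losses, so

$$2^N\le(eNM/D)^{Dr}.$$

With $y=N/D$, this reads $y\le r\log(eM)+r\log y$. Since $\log y\le y/(2r)+\log(2r)$, we get $y\le2r\log(2eMr)$. ∎

### B. A Procedure with Logarithmically Many Rounds

A run with reopening can be exponentially long, so we do not simulate it. Instead we compute, for each pair of vertices, the best trade-offs between length and peak.

A walk $P$ *dominates* a walk $Q$ with the same endpoints if $\ell(P)\le\ell(Q)$ and $\beta(P)\le\beta(Q)$. Consider the walks from $x$ to $y$ with at most $j$ edges. A *$j$-front* for $(x,y)$ contains one such walk for each coordinatewise minimal value of the pair $(\ell,\beta)$. Every one of these walks is dominated by a member of the front.

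**Lemma 6 (Fronts are small).** *For $j\ge1$, a $j$-front has at most $nj$ members.*

*Proof.* If $x=y$, the front consists of the empty walk. Otherwise assign to each member a pair $(i,v)$ such that its peak is attained after $i$ edges, at vertex $v$. We show that the assignment is injective.

Distinct members have distinct peaks, by minimality. Suppose that $P$ and $Q$ receive the same pair $(i,v)$ and that $\beta(P)<\beta(Q)$. Then $\ell(P_i)<\ell(Q_i)$. Replace the prefix $Q_i$ of $Q$ by $P_i$. The number of edges is unchanged, the length strictly decreases, and by (1) the peak does not increase. This contradicts the minimality of $Q$. ∎

Let $R=\lceil\log n\rceil$. The procedure computes $2^i$-fronts for all pairs of vertices, for $i=0,\dots,R$. It stores the peak of each non-empty member as a term. It acts on the answers as though compared terms at different vertices were never equal; Lemma 8 justifies this. The 1-fronts consist of empty walks and single edges, and need no queries.

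*Round $i$, for $1\le i\le R$.* Form all concatenations $PQ$, where $P$ and $Q$ belong to the $2^{i-1}$-fronts of $(x,z)$ and $(z,y)$ for some $x,z,y$. Compare all the terms $\ell(P)+\beta(Q)$ with $Q$ non-empty. Since $P$ may be empty, these include all the stored peaks.

By (1), the answers identify the peak of each concatenation as a term, and they order these peaks. Also by (1), every walk with at most $2^i$ edges is dominated by one of the concatenations. Lengths are known, so the procedure can extract the $2^i$-fronts, choosing representatives by a fixed rule.

*Round $R+1$.* Compare all the terms

$$\ell(Q)+w(y,u)+\rho_u,\tag{2}$$

where $Q$ belongs to the $2^R$-front of some pair $(x,y)$ and $(y,u)$ is an edge.

We have $2^{R-1}<n$. By Lemma 6, each of the first $R$ rounds involves at most $n^3(n^2)^2=n^7$ terms, and the last involves at most $2n^5\le n^7$. So each round has at most $n^{14}$ queries.

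It remains to show that the answers determine the run. Call $\rho$ *strict* if none of the queries asked on $\rho$ holds with equality. For strict $\rho$, the computed fronts are correct.

**Lemma 7 (No ties).** *If $\rho$ is strict, then at every step of A\* with reopening the least open score is attained by exactly one vertex.*

*Proof.* Suppose not, and consider the first step at which two open vertices $u\neq v$ share the least score $F$. Their labels have not been expanded, whereas all proper prefixes of these labels have. So neither label is a prefix of the other. Let $X$ be their longest common prefix, ending at $x$. The prefixes that properly extend $X$ form two branches, one leading to $u$ and one to $v$.

*Every label on the branches, other than the two final ones, has score below $F$.* The first label of each branch was created when $X$ was expanded. Each label on a branch then stayed open until it was expanded and created the next one, because a replaced label never returns. So at every step since the expansion of $X$, each branch has had an open label.

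Now take a label of maximum score over both branches. If it had been expanded, then, as there was no earlier tie, the label open on the other branch at that step would have had a strictly larger score. This is impossible. So only the final labels attain the maximum, which is therefore $F$.

*The quantity $F-\ell(X)$ is the value of a term (2) at $u$.* Write the label of $u$ as $X$, followed by a path $P$ from $x$ to some vertex $y$, followed by the edge $(y,u)$. The path $P$ may be empty. We have just shown that $\ell(X)+\beta(P)<F$.

Since $P$ has fewer than $n$ edges, some $Q$ in the $2^R$-front of $(x,y)$ dominates it. Proposition 1 applies to $Q$ and gives

$$g(u)\le\ell(X)+\ell(Q)+w(y,u)\le\ell(X)+\ell(P)+w(y,u)=g(u).$$

Hence $F-\ell(X)=\ell(Q)+w(y,u)+\rho_u$, as claimed.

By symmetry, $F-\ell(X)$ is also the value of a term (2) at $v$. These two terms were compared in the last round and are equal. This contradicts strictness. ∎

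**Lemma 8 (The answers determine the run).** *If $\rho$ and $\rho'$ give the same answers, then A\* with reopening has the same run on both.*

*Proof.* Add $\eta\cdot\mathrm{rank}(v)$ to each $\rho_v$, where the rank refers to the tie-breaking order. There are finitely many queries and steps. So for small $\eta>0$ this changes neither the answers nor the run, and it makes $\rho$ strict. Do the same for $\rho'$.

Let $\mathcal C\subseteq\mathbb R^V$ be the set of strict vectors with the given answers. The answers fix the queries, so $\mathcal C$ is an intersection of finitely many open half-spaces. In particular it is connected. By Lemma 7, the run at any point of $\mathcal C$ is decided by finitely many strict inequalities between scores. The run is thus locally constant on $\mathcal C$, and hence constant. ∎

Every instance therefore has a $(\lceil\log n\rceil+1,\ n^{14})$-procedure for A* with reopening.

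### C. A Procedure with One Round

Proposition 1 fails without reopening. For that variant we count possible costs directly.

**Lemma 9 (Few costs).** *In either variant, the length of a label ending at $v$ equals the distance from $s$ to $v$ in the subgraph induced by the label's vertices.*

*Proof.* Let the label be $P=(v_0,\dots,v_r)$. We claim that every edge $(v_i,v_j)$ satisfies

$$\ell(P_j)\le\ell(P_i)+w(v_i,v_j).$$

This is clear if $j\le i+1$. If $j>i+1$, then $v_j$ accepted the label $P_j$ after the step at which $P_i$ was expanded. In particular, without reopening, $v_j$ was not closed at that step. In either variant its cost after that step was therefore at most $\ell(P_i)+w(v_i,v_j)$, and $\ell(P_j)$ is smaller still.

Summing the inequality along any path from $s$ to $v_r$ in the induced subgraph shows that the path has length at least $\ell(P)$. ∎

So each $g(v)$ has at most $2^n$ possible finite values, over all $\rho$. Comparing all the corresponding scores is a $(1,\ n^24^n)$-procedure. Lemma 5 now gives both upper bounds.

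**Theorem 10 (Generic upper bounds).** *For every class of heuristics and every loss, $\mathrm{Pdim}=O(D\log^2n)$ for A\* with reopening, and $\mathrm{Pdim}=O(Dn)$ for A\* without reopening.*

For example, take a ReLU heuristic on a state space of $b$-bit strings, with arbitrary non-negative weights. A* with reopening then has pseudo-dimension $O(b^2\,pL\log p)$.

## VI. Search without Reopening

In Section IV the partner of a counter was a second counter of the same size. Without reopening, one partner vertex per digit suffices, because a closed vertex can block a cheaper route.

### A. Construction

For $i\in\{1,\dots,m\}$ we define a reader $G(i)$. Put $a_0=s$ and $T_j=2j+1-2^{-j}$. Each stage $j<i$ has a counter vertex $c_j$, its partner $c'_j$, a gate $z_j$ and a hub $a_j$. Its edges are as follows.

| Edge | Weight | Edge | Weight |
|---|---|---|---|
| $a_{j-1}\to c_j$ | $0$ | $a_{j-1}\to c'_j$ | $1$ |
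| $c_j\to z_j$ | $1$ | $c'_j\to a_j$ | $1$ |
| $z_j\to a_j$ | $1+2^{-j}$ | $s\to z_j$ | $T_j$ |

The last stage has only the vertices $c_i$, $e_0$ and $z_i=e_1$. Its edges are $a_{i-1}\to c_i$ of weight 0, $c_i\to e_0$ of weight 1, and $s\to e_1$ of weight $T_i$.

The heuristic value is $\theta$ at counter and partner vertices, and 0 elsewhere. The reader has $4i$ vertices.

### B. Lower Bounds

Given bits $b_1,\dots,b_m$, define

$$p_j=\sum_{l=1}^jb_l2^{-l},\qquad\theta=2+p_m+2^{-m-1},\qquad A_j=2j+1-2^{-j}-p_j.$$

Then $2<\theta<3$, $A_0=0$ and $A_j=A_{j-1}+2+(1-b_j)2^{-j}$.

**Lemma 11 (Reading the bits).** *At this value of $\theta$, A\* without reopening gives the answer $b_i$ on $G(i)$.*

*Proof.* We show by induction that for each $j\le i$ the search reaches the following position.

- The start and all vertices of stages before $j$ are closed.
- The open vertices are $c_j$ with cost $A_{j-1}$, the partner $c'_j$ (if $j<i$) with cost $A_{j-1}+1$, and the gates $z_l$ for $j\le l\le i$ with costs $T_l$.

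For $j=1$, this holds once $s$ is expanded.

In this position the score of $c_j$ is $A_{j-1}+\theta=T_j+\xi_j$, where

$$\xi_j=\theta-2-p_{j-1}-2^{-j}.$$

We have $0<|\xi_j|<2^{-j}$, and $\xi_j>0$ exactly when $b_j=1$.

Let $j<i$. The score of $c'_j$ is $T_j+\xi_j+1<2j+2$. Every selection described below has score less than $2j+2<T_{j+1}$, so the later gates do not interfere.

*Case $b_j=0$.* The vertex $c_j$ is selected first and lowers the cost of $z_j$ to $A_{j-1}+1$. Next $z_j$ is selected and opens $a_j$ with cost $A_{j-1}+2+2^{-j}=A_j$. This is below the score $A_{j-1}+1+\theta$ of $c'_j$, so $a_j$ is selected. The vertices it opens have scores at least $A_j+\theta$, which exceeds the score of $c'_j$. Finally $c'_j$ is selected. Its offer is ignored because $a_j$ is closed.

*Case $b_j=1$.* The gate $z_j$ is selected first and opens $a_j$ with cost $2j+2$. Next $c_j$ is selected, and its offer is ignored because $z_j$ is closed. Then $c'_j$ is selected and lowers the cost of $a_j$ to $A_{j-1}+2=A_j$. Finally $a_j$ is selected.

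Both cases end in the position for $j+1$.

In the position for $i$, only $c_i$ and $e_1$ are open. If $b_i=1$, then $e_1$ is selected. If $b_i=0$, then $c_i$ is selected, followed by $e_0$, whose score is $A_{i-1}+1<T_i$. ∎

Thus $G(1),\dots,G(m)$ are independent; Appendix A lists the runs on $G(3)$. Taking $m=\lfloor(n-1)/4\rfloor$ in Lemma 2 gives $\mathrm{Pdim}\ge d\lfloor(n-1)/4\rfloor$. Combining Lemma 2 for our two families of readers with Theorem 10 and (F1), we obtain the main result.

**Theorem 12 (Tight bounds).** *Let $n\ge8$ and $d\ge1$, and let $\varepsilon,\delta$ be below an absolute constant. For the affine class and the path loss, the following hold. The upper bounds hold for every loss.*

| | Pseudo-dimension | Sample complexity |
|---|---|---|
| With reopening | $\Theta(d\log^2n)$ | $\Theta\big((d\log^2n+\log\frac1\delta)/\varepsilon^2\big)$ |
| Without reopening | $\Theta(dn)$ | $\Theta\big((dn+\log\frac1\delta)/\varepsilon^2\big)$ |

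The separation does not depend on badly behaved heuristics. A base heuristic $h_0$ is *consistent* if $h_0(t)=0$ and $h_0(u)\le w(u,v)+h_0(v)$ on every edge. Reopening is often disabled in weighted A* with such a heuristic, since the returned path is still within a factor $\theta$ of optimal [18].

**Corollary 13 (Weighted A\*).** *For tuning the weight $\theta\ge1$ of weighted A\* with a consistent base heuristic, the path loss has pseudo-dimension $O(\log^2n)$ with reopening and $\Theta(n)$ without it.*

*Proof.* The upper bounds are Theorem 10 with $D=1$.

For the lower bound, let $\Gamma$ exceed the total weight of $G(i)$. Add a goal $t$, with an edge from $e_0$ of weight $\Gamma$ and an edge from $e_1$ of weight $2\Gamma$. Let $h_0$ be $\Gamma+1$ at counter and partner vertices, 0 at $t$, and $\Gamma$ elsewhere. Every edge leaving a counter or partner vertex has weight 1, so $h_0$ is consistent.

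All scores in $G(i)$ are raised by the same amount $\theta\Gamma$, so Lemma 11 still applies. Since $\theta>2$, the goal is selected immediately after the first sink. The returned length is below $2\Gamma$ if $b_i=0$, and lies in $[2\Gamma,3\Gamma)$ if $b_i=1$. After dividing the weights and $h_0$ by $3\Gamma$, the $m$ instances are shattered at threshold $2/3$. ∎

## VII. Conclusion and Future Work

We have determined, up to constant factors, the pseudo-dimension and sample complexity of learning affine feature-based heuristics for A*. With reopening, the whole run is fixed by $O(\log n)$ rounds of polynomially many comparisons. The search therefore costs only a factor of $\log^2n$ over the complexity of the heuristic class, and a $k$-ary counter with partners shows that this factor is needed. Without reopening, a counter needs only four vertices per bit, and the factor becomes $n$.

Two questions remain. First, the counter of Section IV uses an arbitrary fixed offset in the heuristic. We do not know whether $O(\log^2n)$ is tight for weighted A* with reopening, which has no such offset. Second, our results concern only the number of samples. For fixed $d$, the proof of Theorem 10 shows that an instance has $n^{O(\log n)}$ distinct runs with reopening. It would be useful to know whether a good parameter can be found without examining them all.

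## Appendix

### A. Runs without Reopening on $G(3)$

The table lists the vertices selected after $s$, for $m=3$. As $\theta$ increases, the cost of $a_2$ counts down. This keeps the score $g(a_2)+\theta$ of $c_3$ within $1/16$ of $T_3=55/8$, so the final comparison exposes the third bit.

| $\theta$ | $b_1b_2b_3$ | Stage 1 | Stage 2 | $g(a_2)$ | Stage 3 |
|---|---|---|---|---|---|
| 33/16 | 000 | $c_1\,z_1\,a_1\,c'_1$ | $c_2\,z_2\,a_2\,c'_2$ | 4.75 | $c_3\,e_0$ |
| 35/16 | 001 | $c_1\,z_1\,a_1\,c'_1$ | $c_2\,z_2\,a_2\,c'_2$ | 4.75 | $e_1$ |
| 37/16 | 010 | $c_1\,z_1\,a_1\,c'_1$ | $z_2\,c_2\,c'_2\,a_2$ | 4.50 | $c_3\,e_0$ |
| 39/16 | 011 | $c_1\,z_1\,a_1\,c'_1$ | $z_2\,c_2\,c'_2\,a_2$ | 4.50 | $e_1$ |
| 41/16 | 100 | $z_1\,c_1\,c'_1\,a_1$ | $c_2\,z_2\,a_2\,c'_2$ | 4.25 | $c_3\,e_0$ |
| 43/16 | 101 | $z_1\,c_1\,c'_1\,a_1$ | $c_2\,z_2\,a_2\,c'_2$ | 4.25 | $e_1$ |
| 45/16 | 110 | $z_1\,c_1\,c'_1\,a_1$ | $z_2\,c_2\,c'_2\,a_2$ | 4.00 | $c_3\,e_0$ |
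| 47/16 | 111 | $z_1\,c_1\,c'_1\,a_1$ | $z_2\,c_2\,c'_2\,a_2$ | 4.00 | $e_1$ |

### B. Proof of Lemma 2

Fix $\eta\in(0,1/4]$. For a reader $i\in\{1,\dots,B\}$, a coordinate $l\in\{1,\dots,d\}$ and a bit $\sigma$, we build an instance $I(i,l,\sigma)$ with at most $n$ vertices.

First multiply all weights and heuristic values of reader $i$ by a positive constant, so that its total weight is at most $\eta$. This does not change its runs. Choose the features so that its parameter is $\theta_l$. Add a goal $t$, an edge $e_\sigma\to t$ of weight 0, and an edge $e_{1-\sigma}\to t$ of weight $1-\eta$. Set

$$\rho_t=\min\{\rho_{e_0},\rho_{e_1}\}-1,$$

which does not depend on $\theta$.

Take any $\theta\in\mathbb R^d$, and let $\chi_\theta(i,l)$ be the answer of reader $i$ at $\theta_l$. The run on $I(i,l,\sigma)$ agrees with the run on the reader until the first sink is selected. That sink has the least open score, and its expansion opens only $t$, with a strictly smaller score. So $t$ is selected next.

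The returned path has length in $[0,\eta]$ if $\chi_\theta(i,l)=\sigma$, and in $[1-\eta,1]$ otherwise. Hence, for every $\theta$, the path loss is within $\eta$ of the zero-one loss of the classifier $\chi_\theta$ on the example $((i,l),\sigma)$.

The readers are independent, and the coordinates of $\theta$ can be chosen separately. So the classifiers $\chi_\theta$ shatter the $dB$ points $(i,l)$. It follows that the instances $I(i,l,0)$ are shattered at threshold $1/2$, which gives $\mathrm{Pdim}\ge dB$.

Finally, put $\eta=\varepsilon/2$. The construction turns any distribution on labelled examples into a distribution on instances. If $\theta$ has excess path loss at most $\varepsilon$, then $\chi_\theta$ has excess classification error at most $\varepsilon+2\eta=2\varepsilon$. The bound on sample complexity now follows from (F2). ∎
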